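# How Sparse Can the Fastest Consensus Controller Be on a Minor-Free Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how few links the fastest consensus controller can have when $N$ single integrators use symmetric feedback from agents within $n$ hops, received with delay $\tau_n$. We consider networks that exclude a fixed minor, such as planar networks. If delays grow like $n^p$ with $p<2$, every optimal architecture has $\Omega(N^2)$ links. If $\tau_n=n^2$, it has $\Omega(N^{6/5})$ links and maximum degree $\Omega(N^{1/3})$. The exponent $6/5$ is attained on networks of bounded treewidth, and $1/3$ on planar networks. If $\tau_n/n^2\to\infty$, an architecture with $O(N)$ links is optimal on the ring.

## I. Introduction

Consensus protocols accelerate when agents hear from distant peers, but distant measurements take longer to arrive. Late feedback must be applied with small gains, so a wider communication range can slow the network down.

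One line of work fixes the architecture and tunes the gains. Work [1] computes the fastest symmetric weights without delays, [2] accelerates averaging with Chebyshev polynomials, and [3] bounds the convergence time of delayed gradient iterations by the product of delay and condition number.

A second line treats the communication range as a design variable. Work [4] observes that multi-hop relaying trades speed for delay tolerance. The articles [5], [6] study interference-limited lattices and random geometric networks. They find that speed scales as $r^{2-d}$ with range $r$ in dimension $d$, which already singles out quadratic delays as a borderline case. Work [7] optimizes gains and number of hops for steady-state variance. Closest to us, Ballotta and Gupta [8] do so for the convergence rate. Experiments on regular and random graphs with 100 nodes, under linear and quadratic delays, lead them to conclude that the optimal architecture is generally sparse, whatever the topology.

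These works compare architectures on particular networks. To our knowledge, none asks *how sparse* an optimal architecture can be when the network is chosen in favor of sparsity. We answer this question in the model of [8] for networks that exclude a fixed minor, which include rings, trees, and planar grids. We show that *on such networks, delays of order $n^p$ with $p<2$ force a constant fraction of all possible links into the optimal architecture, while the delay $n^2$ forces order $N^{6/5}$ links and an agent with order $N^{1/3}$ neighbors.* Neither exponent can be raised for minor-free networks as a whole. The lower bounds use two theorems on minor-free graphs [9], [10] and allow gains of either sign.

Section II presents the model. Section III relates the optimal rate to a condition number. Section IV proves the lower bounds, and Section V builds networks that attain them. Section VI concludes.

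## II. Setup

### A. System Model

**Architecture.** Let $\mathcal G_1$ be a connected simple graph on $N\ge2$ nodes with diameter $n_{\max}$. The architecture $\mathcal G_n$ links distinct nodes whose distance in $\mathcal G_1$ is at most $n$. It has $m_n$ links and maximum degree $D_n$. We call a graph *$h$-minor-free* if the complete graph on $h$ nodes is not a minor of it, and we always take $h\ge5$. Planar graphs are $5$-minor-free.

**Feedback control.** Following [8], the states evolve as
$$x(k+1)=x(k)-Kx(k-\tau_n).$$

**Assumption 1 (Delays and gains).** The delays $\tau_1\le\tau_2\le\cdots$ are positive integers. The matrix $K$ belongs to the set $\mathcal K_n$ of real symmetric matrices with $K\mathbf 1=0$ whose off-diagonal entries vanish outside the links of $\mathcal G_n$.

### B. Problem Formulation

Let $\rho_\tau(\lambda)$ be the largest modulus of a root of $z^{\tau+1}-z^\tau+\lambda$. By [7, Proposition 4], $\rho_\tau(\lambda)<1$ if and only if
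$$0<\lambda<\bar\lambda_\tau\doteq2\sin\frac{\pi}{2(2\tau+1)}.$$
Elementary bounds on the sine give, for $\tau'\ge\tau$,
$$\frac{2\tau}{\pi}\le\frac1{\bar\lambda_\tau}\le\frac{2\tau}\pi+1,\qquad \frac{\bar\lambda_\tau}{\bar\lambda_{\tau'}}\le\frac{2\tau'+1}{2\tau+1}\le\frac{\tau'}\tau. \tag{1}$$

The convergence rate of $K$ is the maximum of $\rho_{\tau_n}$ over the eigenvalues of $K$ on $\mathbf 1^\perp$. Let $R_n$ be its minimum over $\mathcal K_n$. It is convenient to work with the *convergence time*
$$T_n\doteq\frac1{1-R_n}-\frac12,$$
which increases with $R_n$. Throughout, $n^*$ is any minimizer of $T_n$ over $1\le n\le n_{\max}$.

**Problem 1 (Sparsest optimal architecture).** Given the delays, find how small $m_{n^*}$ and $D_{n^*}$ can be over all $h$-minor-free networks with $N$ nodes.

## III. Control Design

The results of this section hold on every network.

### A. Optimization of Feedback Gains

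Let $\kappa_n$ be the least $\kappa\ge1$ such that some $K\in\mathcal K_n$ has all its eigenvalues on $\mathbf 1^\perp$ in $[1/\kappa,1]$. We call a minimizing $K$ *normalized*. It satisfies
$$\operatorname{var}(x)/\kappa_n\le x^\top Kx\le\|x\|^2,\qquad \operatorname{var}(x)\doteq\min_c\|x-c\mathbf 1\|^2. \tag{2}$$
Work [8] finds this matrix by a semidefinite program and scales it by bisection. We need an estimate of the resulting rate that is accurate to second order.

**Proposition 1 (Convergence time).** For every $n\ge1$,
$$\kappa_n+\tfrac12\le\bar\lambda_{\tau_n}T_n\le\kappa_n+1.$$
If $\kappa_n=1$, then $T_n=\tau_n+\frac12$.

*Proof.* See Appendix A. ∎

For $n\ge n_{\max}$ the graph $\mathcal G_n$ is complete and $\kappa_n=1$. Hence $T_{n^*}\le T_n$ for all $n\ge1$.

### B. Optimization of the Number of Hops

The next lemma is standard Chebyshev acceleration [2].

**Lemma 1 (Longer links).** For all integers $\ell,n\ge1$, we have $\kappa_{\ell n}-1\le(\kappa_n-1)/\ell^2$.

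*Proof.* We may assume $\kappa=\kappa_n>1$. Let $K$ be normalized, let $\phi(\lambda)=(\kappa+1-2\kappa\lambda)/(\kappa-1)$, and let $C_\ell$ be the Chebyshev polynomial of degree $\ell$. By convexity of $C_\ell$ on $[1,\infty)$,
$$\alpha\doteq C_\ell(\phi(0))\ge1+\frac{2\ell^2}{\kappa-1}.$$
The matrix $\alpha I-C_\ell(\phi(K))$ belongs to $\mathcal K_{\ell n}$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[\alpha-1,\alpha+1]$. Thus $\kappa_{\ell n}-1\le2/(\alpha-1)$. ∎

We consider two growth conditions:

- Delays are *subquadratic* if there are $\beta\ge1$ and $p\in[0,2)$ with $\tau_{\ell n}\le\beta\ell^p\tau_n$ for all $\ell,n$.
- Delays are *at most quadratic* if $\tau_{2n}\le4\tau_n$ for all $n$.

For $a>0$ and $b\ge0$, the law $\tau_n=\lceil an^p+b\rceil$ meets the first condition if $p<2$ and the second if $p\le2$.

**Proposition 2 (Conditioning at the optimum).**

(a) Under subquadratic delays, $T_n/T_{n^*}\ge\kappa_n^{1-p/2}/(12\beta)$ for all $n$.

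(b) Under at most quadratic delays, $\kappa_{n^*}\le104\,\tau_1(n^*)^2$.

*Proof.* (a) Take $\ell=\lceil\sqrt{\kappa_n}\rceil\le2\sqrt{\kappa_n}$, so that $\kappa_{\ell n}\le2$. Proposition 1 and (1) give
$$T_{n^*}\le T_{\ell n}\le3\beta\ell^p/\bar\lambda_{\tau_n}\le12\beta\kappa_n^{p/2-1}T_n.$$

(b) Write $n=n^*$, $\kappa=\kappa_n$, and $\tau=\tau_n$. Lemma 1 gives $\kappa_{2n}+1\le(\kappa+7)/4$. Then $T_n\le T_{2n}$ and (1) imply
$$\kappa+\frac12\le\frac{8\tau+1}{8\tau+4}(\kappa+7).$$
Hence $\kappa+7\le13(8\tau+4)/6\le26\tau$. Finally, $\tau\le4^{\lceil\log_2n\rceil}\tau_1\le4n^2\tau_1$. ∎

## IV. Density of the Optimal Architecture

By Proposition 2, an optimal architecture cannot be badly conditioned. On minor-free networks, good conditioning requires many links.

**Lemma 2 (Links).** If $\mathcal G_1$ is $h$-minor-free, then $\kappa_n^2m_n\ge c_hN^2$ for all $n$, where $c_h>0$ depends only on $h$.

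*Proof.* See Appendix B. ∎

**Lemma 3 (Degree).** If $\mathcal G_1$ is $h$-minor-free, then $\kappa_nD_n^3\ge c_h'Nn^2$ for all $n\le n_{\max}$, where $c'_h>0$ depends only on $h$.

*Proof.* See Appendix C. ∎

**Theorem 1 (Lower bounds).** Let $\mathcal G_1$ be $h$-minor-free.

(a) Under subquadratic delays, there are $c,c'>0$, depending only on $h,\beta,p$, such that
$$\frac{T_n}{T_{n^*}}\ge c\left(\frac{N^2}{m_n}\right)^{(2-p)/4}\ \text{ for all } n,\qquad m_{n^*}\ge c'N^2. \tag{3}$$

(b) Under at most quadratic delays, there is $c>0$, depending only on $h,\tau_1$, such that
$$m_{n^*}\ge cN^{6/5},\qquad D_{n^*}\ge cN^{1/3}.$$

*Proof.* (a) Insert Lemma 2 into Proposition 2(a). Setting $n=n^*$ gives the second inequality.

(b) Let $n=n^*$. Proposition 2(b) turns Lemma 3 into $D_n^3=\Omega(N)$ and Lemma 2 into $m_n=\Omega(N^2/n^4)$. Since $\mathcal G_1$ is connected and $n\le N-1$, every node has at least $n$ neighbors in $\mathcal G_n$. Therefore $m_n^5\ge m_n(Nn/2)^4=\Omega(N^6)$. ∎

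For example, with $\tau_n=n$ on a planar network, every architecture with $O(N)$ links is slower than the optimum by a factor $\Omega(N^{1/4})$.

**Remark 1 (Role of the topology).** Some hypothesis on $\mathcal G_1$ is needed. Proposition 1 and $T_{n^*}\le T_1$ give $\tau_{n^*}=O(\kappa_1\tau_1)$. On bounded-degree expanders, such as typical random regular graphs of fixed degree at least three, $\kappa_1$ is bounded. There $m_{n^*}=O(N)$ whenever $\tau_n\to\infty$. Theorem 1 shows that this behavior does not extend to large planar networks. It does not say that the complete graph is optimal, and its constants are too small to conflict with the experiments in [8].

## V. Extremal Networks

**Theorem 2 (Sharpness).**

(a) For $\tau_n=n^2$, there are arbitrarily large planar networks of maximum degree at most $4$ with $D_{n^*}=O(N^{1/3})$.

(b) For $\tau_n=n^2$, there are arbitrarily large networks of treewidth at most $71$, hence $73$-minor-free, with $m_{n^*}=O(N^{6/5})$.

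(c) If $\tau_n/n^2\to\infty$, then $n^*$ is bounded on rings, so that $m_{n^*}=O(N)$.

For $\tau_n=n^2$, the benefit of longer links and the cost of longer delays cancel to first order. Estimates up to a constant factor therefore cannot locate $n^*$. We build networks on which a lower bound for all $\kappa_n$ is matched, at one value of $n$, up to an additive constant.

### A. Ring Bundles

Consider the node set $\{0,\dots,W-1\}\times\mathbb Z_L$. Node $(i,y)$ lies on *ring* $i$ at *level* $y$.

**Lemma 4 (Level bound).** If every edge of a connected network on this node set changes the level by at most one, then for all $n$,
$$\kappa_n\ge\Big(\frac{L}{\pi n}\Big)^2-\frac13,\qquad T_n\ge\frac{2\tau_n}{\pi}\left[\Big(\frac L{\pi n}\Big)^2+\frac16\right].$$

*Proof.* See Appendix D for the first bound. The second follows from Proposition 1 and (1). ∎

*Proof of Theorem 2(c).* The Laplacian of the ring gives $\kappa_1\le N^2/4$, hence $T_1\le N^2\tau_1$. Lemma 4 with $W=1$ and $L=N$ then yields $\tau_{n^*}/(n^*)^2\le16\tau_1$. ∎

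Now let $M\ge8$ and $L=M^2$, and join consecutive levels on each ring. For $j\in\mathbb Z_M$, *gate* $j$ consists of the six levels $jM-3,\dots,jM+2$.

At each gate, partition the rings into *groups*, and call the lowest-numbered ring of a group its *leader*. Join the leader to each other member by a *bridge*. This is a five-edge path that visits the six levels in order, starting on the leader and alternating between the two rings. We call the resulting network a *ring bundle*.

Let $P_j$ be the orthogonal projection of $\mathbb R^W$ that averages within the groups of gate $j$. For $u=(u_j)_{j\in\mathbb Z_M}$ with $u_j\in\mathbb R^W$, define $e_j\ge0$ by
$$\begin{aligned}e_j^2&\doteq\|u_{j-1}\|^2+\|u_j\|^2-2u_{j-1}^\top P_ju_j\\&=\|P_j(u_j-u_{j-1})\|^2+\|(I-P_j)u_{j-1}\|^2+\|(I-P_j)u_j\|^2,\end{aligned} \tag{4}$$
and set $E\doteq\sum_je_j^2$. The second line gives $\|u_j-u_{j-1}\|^2\le2e_j^2$. We call the bundle *mixing* if
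$$\sum_j\|u_j\|^2\le\frac{M^2}{40}E\qquad\text{whenever every }u_j\perp\mathbf 1. \tag{5}$$

**Lemma 5 (Optimal range).** A mixing bundle is connected and has $\kappa_M\le M^2/\pi^2+2$. If $\tau_n=n^2$, then $n^*\le5M$.

*Proof.* See Appendix E. ∎

Call a walk *short* if it has length at most $5M$ and uses no bridge edge of a group with more than two rings. Short walks from a given node reach only $O(M)$ nodes. Indeed, distinct gates are at least $M-5\ge M/3$ levels apart, so such a walk splits into at most $16$ stretches, each touching at most one gate. There are $O(1)$ possible sequences of gates, and each stretch has at most two possible final rings. The walks thus reach $O(1)$ rings and at most $10M+1$ levels.

### B. A Planar Family

*Proof of Theorem 2(a).* Let $W\ge2$ and $M=8W$, so that $N=M^3/8$. At gate $j$, the groups are the pairs $\{i,i+1\}$ with $i\equiv j\pmod2$, and any remaining rings are singletons. Drawing the rings as concentric circles shows that the bundle is planar. Its degrees are at most $4$.

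The path on $W$ nodes has algebraic connectivity at least $4/W^2$. For $u_j\perp\mathbf 1$, equation (4) therefore gives
$$\frac4{W^2}\|u_j\|^2\le\sum_{i=0}^{W-2}\big(u_j(i)-u_j(i+1)\big)^2=2\|(I-P_j)u_j\|^2+2\|(I-P_{j+1})u_j\|^2\le2e_j^2+2e_{j+1}^2.$$
Summing over $j$ yields $\sum_j\|u_j\|^2\le W^2E$, which implies (5). Thus $n^*\le5M$. All walks of length at most $5M$ are short, so $D_{n^*}=O(M)=O(N^{1/3})$. ∎

### C. A Family of Bounded Treewidth

To save links, we let a small fraction of the rings meet at four hubs and reach the other rings by repeated doubling.

Let $J\ge1$, $M=2^{J+17}$, $W=M^3$, and $W_0=W/2^J=2^{17}M^2$. The groups with more than one ring are as follows:

- At gates $j\equiv0\pmod{M/4}$, there is the single group $\{0,\dots,W_0-1\}$.
- At gates $j\equiv s\pmod{M/4}$ with $1\le s\le J$, there are the pairs $\{i,\,i+2^{s-1}W_0\}$ for $0\le i<2^{s-1}W_0$.

**Lemma 6 (Doubling).** This bundle is mixing.

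*Proof.* See Appendix F. ∎

*Proof of Theorem 2(b).* Here $N=M^5$ and $n^*\le5M$. The links of $\mathcal G_{5M}$ realized by short walks number $O(NM)=O(M^6)$. Every other link has both ends reachable by short walks from the at most $24W_0$ nodes on bridges of the four large groups. There are $O((W_0M)^2)=O(M^6)$ such links. Hence $m_{n^*}\le m_{5M}=O(N^{6/5})$.

To bound the treewidth, identify on each ring the levels that differ by a multiple of $L/4$, and then collapse the six levels of each gate. Each ring becomes a cycle, and each ring $i\ge1$ is joined by one edge to exactly one lower-numbered ring. This quotient has treewidth $2$, and each of its nodes has at most $24$ preimages. Pulling back a tree decomposition gives bags of size at most $72$. ∎

**Remark 2 (Price of sparsity).** This family also attains the exponent in (3). For $\tau_n=\lceil n^p\rceil$ with $0\le p<2$, Lemma 4 and $T_n\ge2\tau_n/\pi$ give $T_{n^*}=\Omega(L^p)=\Omega(M^{2p})$. Lemma 5 gives $T_M=O(M^{2+p})$. Thus $T_M/T_{n^*}=O(M^{2-p})$, while $N^2/m_M=\Omega(M^4)$.

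## VI. Conclusion

On $h$-minor-free networks with fixed $h\ge73$ and delays $\lceil n^p\rceil$, the least possible growth exponent of the number of links in the optimal architecture is $2$ for $p<2$, $6/5$ for $p=2$, and $1$ for $p>2$. For the maximum degree the exponents are $1$, $1/3$, and $0$, and these are exact already for planar networks.

We have not determined the link exponent at $p=2$ for smaller $h$. For planar networks, Theorems 1(b) and 2(a) place it between $6/5$ and $4/3$.

## Appendix

### A. Proof of Proposition 1

Write $\tau=\tau_n$, $\kappa=\kappa_n$, and $\nu=2\tau+1$. For $0\le\theta<\pi/\nu$, define
$$r=\frac{\sin\tau\theta}{\sin(\tau+1)\theta},\qquad\lambda_-=r^\tau(1-r),\qquad\lambda_+=\frac{r^\tau\sin\theta}{\sin(\tau+1)\theta},$$
with limiting values at $\theta=0$. The first relation also appears in the appendix of [8]. Since $x\cot x$ decreases on $(0,\pi)$, the function $r$ increases strictly from $\tau/(\tau+1)$ to $1$.

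**Dominant roots.** Substitute $z=rw$ in $z^{\tau+1}-z^\tau+\lambda$. For $\lambda=\lambda_-$, the result is a multiple of
$$(w-1)\Big(rw^\tau-(1-r)\sum_{k=0}^{\tau-1}w^k\Big).$$
The second factor has no root with $|w|>1$, because $r\ge\tau(1-r)$. For $\lambda=\lambda_+$ and $\theta>0$, the result is a multiple of
$$(w^2-2w\cos\theta+1)\sum_{k=1}^\tau\sin(k\theta)\,w^{k-1}.$$
The coefficients $\sin k\theta$ are positive and increasing, since $\tau\theta<\pi/2$. By the Eneström–Kakeya theorem, the second factor has no root with $|w|>1$. In both cases the first factor has its roots on the unit circle, so $\rho_\tau(\lambda_\pm)=r$.

**Optimal scaling.** It follows that $\lambda_-$ and $\lambda_+$ are injective, hence monotone, functions of $\theta$. They coincide at $\theta=0$ and tend to $0$ and $\bar\lambda_\tau$, respectively, as $\theta\to\pi/\nu$. So $\rho_\tau\ge\tau/(\tau+1)$ everywhere, and $\{\rho_\tau\le r\}=[\lambda_-,\lambda_+]$. Rate at most $r$ is therefore achievable exactly when $\lambda_+/\lambda_-\ge\kappa$. Putting $\omega=\nu\theta/2\in[0,\pi/2)$, we obtain at the optimum
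$$\kappa=\frac{\lambda_+}{\lambda_-}=\frac{\cos(\omega/\nu)}{\cos\omega},\qquad T_n=\frac{1+r}{2(1-r)}=\frac{\kappa\sin\omega}{2\sin(\omega/\nu)}.$$
If $\kappa=1$, then $\omega=0$ and $T_n=\nu/2$.

**Bounds.** We have $\bar\lambda_\tau T_n=\kappa F_\nu$, where $F_\nu=\sin\omega\,\sin(\pi/(2\nu))/\sin(\omega/\nu)$. For fixed $\omega$, this quantity increases with $\nu\ge3$, again because $x\cot x$ decreases. The triple-angle formulas give
$$F_\nu\ge F_3=1+\frac{\cos\omega}{2\cos(\omega/3)}\ge1+\frac1{2\kappa}.$$
Convexity gives $\tan(\omega/2)\le2\omega/\pi$, and so
$$F_\nu\le F_\infty=\frac{\pi\sin\omega}{2\omega}\le1+\cos\omega\le1+\frac1\kappa.\qquad∎$$

### B. Proof of Lemma 2

We use the following theorem. It was stated by Lee [11], whose proof contained an error, and was proved in [9, Theorems 1.2 and 5.2].

*The intersection graph of $N$ connected node sets of an $h$-minor-free graph, if it has $m$ edges, has a set of at most $C_h\sqrt m$ nodes whose removal leaves components of size at most $2N/3$.*

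Subdivide each edge of $\mathcal G_1$ once. The result is still $h$-minor-free. In it, the balls of radius $n$ around two original nodes meet exactly when those nodes are linked in $\mathcal G_n$. So $\mathcal G_n$ has a separator $S$ as above, and it suffices to show that $|S|\ge N/(6\kappa_n)$. This step is a form of Haemers' separation inequality [12].

We may assume $|S|<N/6$. Choose a union $A$ of components of $\mathcal G_n-S$ with $N/6\le|A|\le2N/3$, and let $B$ be the union of the others. Then $|B|\ge N/6$ and $|A|+|B|\ge5N/6$, so $|A||B|\ge N^2/9$. The vector $x=\mathbf 1_A-\mathbf 1_B$ has
$$\operatorname{var}(x)=\frac1N\sum_{i<j}(x_i-x_j)^2\ge\frac{4N}9.$$
Let $K$ be normalized. Since $\mathbf 1_A^\top K\mathbf 1_B=0$ and $K\mathbf 1=0$,
$$x^\top Kx=\mathbf 1_{A\cup B}^\top K\mathbf 1_{A\cup B}=\mathbf 1_S^\top K\mathbf 1_S\le|S|.$$
Now (2) gives $|S|\ge4N/(9\kappa_n)$. ∎

### C. Proof of Lemma 3

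We use [10, Theorem 1.8 and Observation 1.6], which sharpens earlier bounds of Tung and of Spalding-Jamieson.

*If a connected $h$-minor-free graph on $N$ nodes has nonnegative edge weights and weighted degrees at most $d$, then its Laplacian $\Lambda$ satisfies $\lambda_2(\Lambda)\le C_h'd/N$.*

We build such a graph from a normalized $K$. The construction combines the usual comparison of quadratic forms along paths with the device, also used in [10], of representing mass by leaves.

**Cells.** Let $\mathcal B(v,s)$ be the ball of radius $s$ around $v$ in $\mathcal G_1$. Put $\Delta=D_n+1$, $r=\lfloor n/20\rfloor$, and $\mu=20\Delta/n\ge1$. Choose a maximal set of *centers* at pairwise distances greater than $2r$. Assign each node to its nearest center, breaking ties by a fixed order. The cell $\mathcal C_z$ of center $z$ is connected, and $\mathcal B(z,r)\subseteq\mathcal C_z\subseteq\mathcal B(z,2r)$. In particular, $|\mathcal C_z|\ge r+1\ge n/20$. We need two counts.

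(i) The cells that meet a ball of radius at most $4n/5$ lie in the concentric ball of radius $n$. They therefore contain at most $\Delta$ nodes, and there are at most $\mu$ of them.

(ii) The union $U_z$ of the cells within distance $n$ of $\mathcal C_z$ has at most $\mu\Delta$ nodes. Indeed, $U_z\subseteq\mathcal B(z,n+6r)$, so each node of $U_z$ is within $n-2r$ of $\mathcal B(z,8r)$. It is then within $n$ of the center of one of the at most $\mu$ cells that meet $\mathcal B(z,8r)$.

For distinct centers, let $b_{yz}=|\mathbf 1_{\mathcal C_y}^\top K\mathbf 1_{\mathcal C_z}|$. For a suitable vector $\sigma$ with entries in $\{0,\pm1\}$ and support in $U_z$,
$$\sum_{y\ne z}b_{yz}=\sigma^\top K\mathbf 1_{\mathcal C_z}\le\sqrt{\mu\Delta|\mathcal C_z|}. \tag{6}$$

**Auxiliary graph.** Join two centers if their cells are adjacent in $\mathcal G_1$. Attach every other node to its center as a leaf, by an edge of weight $1$. This graph has $N$ nodes. It is a contraction of $\mathcal G_1$ with leaves added, so it is $h$-minor-free.

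The edges between centers start with weight zero. For each pair $\{y,z\}$ with $b_{yz}>0$, choose a path of length at most $n$ in $\mathcal G_1$ from $\mathcal C_y$ to $\mathcal C_z$. It lies within $n/2$ of its ends, so it meets at most $2\mu$ cells by (i). Choose a simple path from $y$ to $z$ through the centers of these cells, and add $2\mu b_{yz}$ to the weight of each of its edges.

If this path visits a center $v$, then $\mathcal C_y$ or $\mathcal C_z$ meets $\mathcal B(v,3n/5)$. By (i), (6), and Cauchy–Schwarz, the values $b_{yz}$ of all such pairs sum to at most $\mu\Delta$. All weighted degrees are therefore at most $4\mu^2\Delta+\Delta\le5\mu^2\Delta$.

**Comparison.** Given $x$, let $\hat x$ equal $x_z$ on each $\mathcal C_z$. Since $K\mathbf 1=0$,
$$\hat x^\top K\hat x\le\sum_{\{y,z\}}b_{yz}(x_y-x_z)^2.$$
Cauchy–Schwarz along the chosen paths gives $\|x-\hat x\|^2+\hat x^\top K\hat x\le x^\top\Lambda x$. By (2),
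$$\operatorname{var}(x)\le2\|x-\hat x\|^2+2\operatorname{var}(\hat x)\le2\kappa_nx^\top\Lambda x.$$
Hence $1/(2\kappa_n)\le\lambda_2(\Lambda)\le2000\,C_h'\Delta^3/(n^2N)$. The claim follows from $\Delta\le2D_n$. ∎

### D. Proof of Lemma 4

Let $a=\pi n/L$. The claim is trivial if $a\ge1$, so assume $a<1$. Then $n<L/2$, and the level difference of two nodes $v,w$ at distance at most $n$ has a unique representative $\delta_{vw}\in[-n,n]$. For normalized $K$, define
$$q(t)=\frac1N\sum_{v,w}K_{vw}\cos(\delta_{vw}t).$$
This is an even trigonometric polynomial of degree at most $n$. For $t\in(2\pi/L)\mathbb Z$, it equals the Rayleigh quotient of $K$ at the vector with entry $e^{\mathrm ity}$ on level $y$. So $0\le q\le1$ on this grid, $q(0)=0$, and $q(2\pi/L)\ge1/\kappa_n$.

The Bernstein–Szegő inequality [13, Section 5.1] states that $(f')^2+n^2f^2\le n^2\|f\|_\infty^2$ for real trigonometric polynomials of degree at most $n$. Thus $\arccos(f/\|f\|_\infty)$ is $n$-Lipschitz for $f\ne0$. This has two consequences:

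1. $|f|\ge\|f\|_\infty\cos a$ within distance $\pi/L$ of a maximizer of $|f|$.
2. $\|f(\cdot+\pi/L)-f(\cdot-\pi/L)\|_\infty\le2\|f\|_\infty\sin a$.

For $f=q-\frac12$, the first gives $\|f\|_\infty\le1/(2\cos a)$. Applying the second twice gives
$$2q(2\pi/L)=f(2\pi/L)-2f(0)+f(-2\pi/L)\le\frac{2\sin^2a}{\cos a}.$$
Therefore
$$\kappa_n\ge\frac{\cos a}{\sin^2a}\ge\Big(1-\frac{a^2}2\Big)\Big(\frac1{a^2}+\frac13\Big)\ge\frac1{a^2}-\frac13.\qquad∎$$

### E. Proof of Lemma 5

**Admissible links.** Write levels as $jM+s$ with $0\le s<M$. The interval from $(j-1)M+s$ to $jM+s$ contains at least three consecutive steps of gate $j$. Among them is a step on which the bridges enter the leader, followed by one on which they leave it. A walk that advances one level per step can thus move between any two rings of a group. Hence $(i,(j-1)M+s)$ and $(i',jM+s)$ are linked in $\mathcal G_M$ whenever $i$ and $i'$ share a group at gate $j$.

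**Gains.** Define the symmetric matrix $Q$ by $u^\top Qu=E/4$, and let $\gamma=\sin^2(\pi/M)$. By (4), $0\preceq Q\preceq I$.

The vectors with every $u_j$ parallel to $\mathbf 1$ form an invariant subspace. On it, $Q$ is one quarter of the Laplacian of an $M$-cycle, with a simple zero eigenvalue and all others at least $\gamma$. On the orthogonal complement, (5) gives $Q\succeq(10/M^2)I\succeq\gamma I$.

With the second tensor factor indexed by $s$, set
$$K=Q\otimes I_M+\gamma\,I\otimes\Big(I_M-\frac{\mathbf 1\mathbf 1^\top}M\Big).$$
The first term uses the links found above. The second joins nodes on one ring that are fewer than $M$ levels apart. So $K\in\mathcal K_M$. Its eigenvalues on $\mathbf 1^\perp$ lie in $[\gamma,1+\gamma]$. The bundle is therefore connected, and $\kappa_M\le1+1/\gamma\le M^2/\pi^2+2$.

**Range.** Let $\tau_n=n^2$. Lemma 4, Proposition 1, and (1) give
$$\frac{2M^4}{\pi^3}+\frac{(n^*)^2}{3\pi}\le T_{n^*}\le T_M\le\Big(\frac{M^2}{\pi^2}+3\Big)\Big(\frac{2M^2}\pi+1\Big)\le\frac{2M^4}{\pi^3}+2.1M^2.$$
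Thus $n^*\le5M$. ∎

### F. Proof of Lemma 6

Assume that every $u_j\perp\mathbf 1$. We first bound $u_j$ at four equally spaced indices.

**Doubling steps.** Let $A_s=\{0,\dots,2^sW_0-1\}$, let $c$ be the mean of $u_0$ on $A_0$, and let $\eta_s$ be the norm of $u_s-c\mathbf 1$ restricted to $A_s$. By (4), $\eta_0\le e_0$.

For $1\le s\le J$, the restriction of $u_s-c\mathbf 1$ to $A_{s-1}$ has norm at most $\eta_{s-1}+\sqrt2e_s$. Copying each entry to its partner at gate $s$ multiplies this norm by $\sqrt2$. The resulting vector differs from $u_s-c\mathbf 1$ on $A_s$ by a vector of norm $\sqrt2\|(I-P_s)u_s\|\le\sqrt2e_s$. Hence $\eta_s\le\sqrt2\eta_{s-1}+4e_s$.

The set $A_J$ contains all rings, and $u_J\perp\mathbf 1$. By Cauchy–Schwarz,
$$\|u_J\|^2\le\eta_J^2\le16\Big(\sum_{s=0}^J2^{(J-s)/2}e_s\Big)^2\le32\cdot2^JE=2^{-12}ME.$$
By symmetry, this bound holds at all four indices congruent to $J$ modulo $M/4$.

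**Remaining indices.** Let $\hat j$ be one of these four indices nearest to $j$. The four indices and their midpoints split $\mathbb Z_M$ into eight arcs of $M/8$ steps. If $j$ is $d$ steps from $\hat j$, then $\|u_j-u_{\hat j}\|^2$ is at most $2d$ times the sum of $e_k^2$ over the steps $(k-1,k)$ of its arc. Summing over $d\le M/8$ and over the arcs gives
$$\sum_j\|u_j-u_{\hat j}\|^2\le(M/8+1)^2E.$$
The triangle inequality now yields
$$\Big(\sum_j\|u_j\|^2\Big)^{1/2}\le\Big(\frac M8+1+\frac M{64}\Big)\sqrt E\le\frac{M}{\sqrt{40}}\sqrt E,$$
which is (5). ∎
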